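# The Levenshtein Difficulty of Power-Free Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of traces of a binary string $s$ is Levenshtein sufficient if no other string of the same length could have produced it. Mazooji and Shomorony showed that sufficiency takes exponentially many random traces when $s$ contains linearly many consecutive copies of a fixed string. We ask how little repetition an exponentially hard string can have. Call a string $K$-free if no substring occurs $K$ times in a row, and let $K$ be sufficiently large. For deletion probability $p\ge 20\sqrt{\log K}/K$, we construct $K$-free strings of every length $n\ge 2K^2$ that need at least $2^{n/K^2-1}$ traces. For $p\le \sqrt{\log K}/(400K)$, we prove that $O(K^2\log n)$ traces suffice for every $K$-free string. For fixed large $K$, the worst case over $K$-free strings therefore passes from logarithmic to exponential in $n$ at $p=\Theta(\sqrt{\log K}/K)$.

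## I. Introduction

Trace reconstruction asks for the recovery of a string $s\in\{0,1\}^n$ from several of its subsequences. The problem goes back to Levenshtein [1]. In the model of Batu et al. [2], each subsequence is obtained by deleting letters independently with probability $p$. Most work asks for an output that is correct with high probability. For fixed $p$, subpolynomially many traces suffice for a random string [3] and quasipolynomially many suffice for every string [4]. A recent preprint gives a superpolynomial worst-case lower bound [5].

Mazooji and Shomorony [6] asked instead when the traces determine $s$ with certainty. Their *Levenshtein difficulty* $\mathcal D(s,T)$ is the probability that $T$ traces are also consistent with another string of length $n$. They proved that $\Omega(n)$ consecutive copies of a fixed string force $T=\exp(\Omega(n))$, and that $\Omega(n^a)$ copies force $T=\exp(\Omega(n^a))$. These bounds say nothing when the number of copies is bounded. Can such a string still be exponentially hard? Conversely, does a strong enough bound on repetition make every string easy?

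We answer both questions, with bounds that agree up to a constant factor. For small fixed $p$, exponential hardness first becomes possible at
$$
\Theta\big(p^{-1}\sqrt{\log(1/p)}\big)
$$
consecutive copies, a number independent of $n$. Below this order, every string needs only $\Theta(\log n)$ traces. We know of no earlier bound of either kind on the Levenshtein difficulty.

The closest positive results concern Bitwise Majority Alignment [2]. Chen et al. [7, Thm. 3] show that for $p=n^{-1/3-\varepsilon}$ it recovers, from $O(\log n)$ traces, any string without a short-period substring of length about $2n^{1/3}$. That guarantee is correctness with high probability, and it uses the fact that a periodic substring usually suffers no deletion. We need to exclude every competing string, in a regime where the expected number of deletions in a run grows with $K$.

Our proofs use some familiar tools. Peres and Zhai [8] studied the greedy embedding of a trace into its own source; we embed it into an arbitrary competitor. Following a diagonal to its next mismatch is standard in edit distance algorithms [9]. Section V-C is a Peierls-type union bound.

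## II. Preliminaries

Logarithms are natural. We write $x(i,j]=x_{i+1}\cdots x_j$, and $x\preceq y$ if $x$ is a subsequence of $y$. Substrings are contiguous. A trace of $s$ with deletion probability $p\in(0,1)$ is denoted by $\tilde s$. For $s,y\in\{0,1\}^n$, let $\rho(s,y)$ be $n$ minus the length of their longest common subsequence.

**Definition 1** ([6]). A set of traces of $s$ is *Levenshtein sufficient* if $s$ is their only common supersequence in $\{0,1\}^n$. The *Levenshtein difficulty* $\mathcal D(s,T)$ is the probability that $T$ independent traces are not sufficient.

Let $T^*(s)$ be the least $T$ with $\mathcal D(s,T)\le 1/2$. Both $\mathcal D(s,T)$ and $\Pr(\tilde s\preceq y)$ are nondecreasing in $p$.

A letter deleted from every trace can be flipped, so $\mathcal D(s,T)\ge 1-(1-p^T)^n$. On the other hand, one trace without deletions is sufficient. Hence, for every $s$,
$$
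\frac{\log n}{\log(1/p)}\le T^*(s)\le \lceil (1-p)^{-n}\rceil. \tag{1}
$$

## III. Main Results

We study the following class of strings.

**Definition 2.** A string is *$K$-free* if it has no substring $A^K$ with $A$ nonempty.

For example, the Thue–Morse string $01101001\cdots$ is $3$-free [10]. Throughout, $K_0$ is a sufficiently large absolute constant. Our first result is an explicit hard instance.

**Theorem 1.** *For every $K\ge K_0$ there is an infinite $K$-free binary string with the following property. If $p\ge 20\sqrt{\log K}/K$ and $n\ge 2K^2$, its prefix $s$ of length $n$ satisfies*
$$
\mathcal D(s,T)\ge 1-T\,2^{-n/K^2}.
$$

The three necessary conditions of [6, Lemma 1] cannot detect this hardness. In a $K$-free string, each instance of those conditions involves at most $2K$ copies. It holds once some trace retains one letter of each copy. There are polynomially many instances, so for fixed $p$ and $K$ all of them hold with high probability after $O(\log n)$ traces.

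Our second result shows that the range of $p$ in Theorem 1 is optimal up to a constant factor.

**Theorem 2.** *Let $K\ge K_0$ and $p\le\sqrt{\log K}/(400K)$. For every $K$-free $s\in\{0,1\}^n$ and every $y\in\{0,1\}^n$,*
$$
\Pr(\tilde s\preceq y)\le \exp\big(-\rho(s,y)/K^2\big). \tag{2}
$$
*Consequently, $\mathcal D(s,T)\le 4/n^2$ whenever $n\ge2$ and $T\ge 4K^2\log n$.*

Both theorems allow $K$ and $p$ to depend on $n$. For fixed $p$, they reach the two extremes in (1).

**Corollary 1.** *Fix a sufficiently small $p>0$ and put $K_p=p^{-1}\sqrt{\log(1/p)}$. As $n\to\infty$:*

1. *If $K\le K_p/500$, every $K$-free string has $T^*(s)=\Theta(\log n)$.*
2. *If $K\ge 21K_p$, some $K$-free strings have $T^*(s)=\exp(\Theta(n))$.*

To obtain this, apply the theorems with $\lfloor K_p/500\rfloor$ and $\lceil 21K_p\rceil$, using (1) and $\log K_p\sim\log(1/p)$ as $p\to0$. In particular, Thue–Morse prefixes need $\Theta(\log n)$ traces for every sufficiently small fixed $p$.

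Informally, the square root arises as follows. A run of about $K$ zeros loses about $\mu=pK$ letters, so a competitor can shorten it by $\Theta(\mu)$. It can spend half of the saving on spare ones, which catch traces that lost too few zeros. A trace gets past each spare with probability $e^{-\Theta(\mu)}$, and past all of them with probability $e^{-\Theta(\mu^2)}$. Each such failure wastes about $K$ letters, so the competitor breaks even when $\mu^2$ is of order $\log K$. Theorem 2 shows that no other source and competitor do substantially better.

## IV. Concluding Remarks

For small $p$, we have found the order of the amount of repetition that permits exponential Levenshtein hardness. We have not optimized the constants or $K_0$. We do not know whether the transition occurs at a single asymptotic value of $pK/\sqrt{\log K}$. Theorem 2 concerns uniqueness only. It does not provide an efficient algorithm for finding the source or certifying that it is unique.

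## V. Proof of Main Results

All estimates below assume that $K$ is sufficiently large.

### A. Proof of Theorem 1

Let $v_1v_2\cdots$ be the Thue–Morse string. The source is
$$
0^{K-2+v_1}\,1\;0^{K-2+v_2}\,1\;0^{K-2+v_3}\,1\cdots.
$$
It contains no $0^K$. Suppose it contained $A^K$, where $A$ has $m\ge1$ ones. The gaps between these ones would give a substring of $v$ with period $m$ and length $Km-1\ge3m$. This is impossible, so the source is $K$-free.

By monotonicity, take $p=\mu/K$ with $\mu=20\sqrt{\log K}$. Put
$$
j=\lfloor\mu/4\rfloor,\quad w=\lfloor j/2\rfloor,\quad z=K-1-j,\quad Y=0^{z-(w-1)j}\,1\,(0^j1)^{w-1}.
$$
Then $|Y|=z+w\le K-3$. Let $y$ be the length-$n$ prefix of $YYY\cdots$. It contains $10^j1$, so $y\ne s$.

Write $(b,l)$ for the $l$th one in the $b$th copy of $Y$. It is preceded by $bz-(w-l)j$ zeros. Each source block $0^{K-2+v_i}1$ has at most $z+j$ zeros. Call the block *good* if at least $2j$ of its first $K-2$ zeros are deleted, leaving at most $z-j$. Blocks are bad independently, with probability $\beta\le e^{-\mu/10}$ by the Chernoff bound.

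Starting just after $(1,1)$, we embed the trace one block at a time. From $(b,l)$ we advance to

- $(b+1,\max(l-1,1))$ if the block is good;
- $(b+1,l+1)$ if it is bad and $l<w$;
- $(b+2,1)$ if it is bad and $l=w$, which we call an *overflow*.

Each advance passes enough zeros and ends at a one. The last case uses $wj\le z$.

The waiting times between overflows are independent and identically distributed. From the last visit to $l=1$ until an overflow there are $m\ge w$ blocks, at least half of them bad. A waiting time is therefore at most $2K$ with probability at most
$$
2K\sum_{m\ge w}2^m\beta^{m/2}\le 4K(4\beta)^{w/2}\le 4Ke^{-\mu^2/198}\le \frac1{16}.
$$
Here we used $w\ge\mu/9$ and $4\beta\le e^{-\mu/11}$.

Let $N$ be the number of blocks that meet $s$. Then $N\ge n/K\ge2K$ and $N(K-1)\le n+K$. With at most $N/K$ overflows, the embedding uses at most
$$
(1+N+N/K)(K-3)\le K+N(K-2)\le n
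$$
letters, so $\tilde s\preceq y$. Otherwise, at least half of the first $k=\lfloor N/K\rfloor+1$ waiting times are at most $2K$. This has probability at most $2^k16^{-k/2}\le2^{-n/K^2}$. A union bound over the $T$ traces finishes the proof. ∎

### B. The greedy walk

We turn to Theorem 2. Put $\lambda=\sqrt{\log K}/300$. By monotonicity, we may increase $p$ to $1-e^{-\lambda/K}$. Then $p\le\lambda/K$, and the number of deletions among $m$ letters is stochastically dominated by a Poisson variable of mean $\lambda m/K$. Set
$$
H=\lceil K^{1/1000}\rceil,\quad W=H^4,\quad L=KH^{10},\quad \theta=H^{-11},\quad\eta=H^{-16},
$$
and define the decreasing function
$$
\phi(g)=\exp\big(-\theta g+2\eta(1+|g|)\big),\qquad\phi(\infty)=0.
$$

To avoid boundary cases, append the same infinite sequence of distinct new letters $\#_1\#_2\cdots$ to both $s$ and $y$. The extended $s$ is still $K$-free. Its new letters are also deleted with probability $p$.

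The *greedy walk* is in state $(i,d)$ when it has processed $s(0,i]$ and used $y(0,i+d]$. We call $i$ the time and $d$ the *lag*. A deleted letter lowers the lag by one. A retained letter is matched to its next occurrence in $y$, and the lag rises by the number of letters skipped. If there is no next occurrence, the lag becomes $\infty$ permanently. A walk may be started from any state, and its *gain* is its change in lag.

Diagonal $d$ *matches* on an interval if $s_i=y_{i+d}$ throughout it. The *heads* are $0$, $1$, and all $c\ge2$ with $s_c\ne s_{c-1}$. A *step* is the substring $s(c,c']$ between consecutive heads. It has the form $a^{r-1}b$ with $a\ne b$ and $r<K$. We use three facts.

**(F1)** Lowering the starting lag or adding deletions cannot raise any later lag. In particular, a walk at lag at most $d$ remains so while diagonal $d$ matches. Walks with the same deletions stay together once they meet.

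**(F2)** Distinct diagonals $d,d'$ cannot both match on an interval of length $K|d-d'|$. Otherwise $s$ would have period $|d-d'|$ on that interval.

**(F3)** Suppose diagonal $d$ matches on two consecutive steps, which the walk enters at lag $d$. If the first has one deletion and the second has none, the walk leaves them at lag $d$.

To check (F3), let $u$ be the string formed by the two steps. A smaller final lag would mean that the deletion has the same effect as removing the last letter of $u$. This is impossible because the last two letters of $u$ differ.

The next two lemmas are proved in Section VI. The first says that a mismatch pushes the lag up. The second says that a walk is unlikely to be off a matching diagonal at a nearby head.

**Lemma 1.** *Let $c$ be a head, and suppose diagonal $d$ does not match on the step after $c$. There is a head $\tau\in(c,c+L]$, determined by $s,y,c,d$, with the following property. Start the walk at $(c,d)$, and stop it at $\tau$ or at the first earlier head where its lag exceeds $d+W$. Its gain $G$ satisfies $\mathbb E\phi(G)\le1-\theta/2$.*

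**Lemma 2.** *Let $c<c'\le c+2K$ be heads, and suppose diagonal $d$ matches on $(c,c']$. The gain $G$ of the walk from $(c,d)$ to time $c'$ satisfies $\mathbb E[\phi(G)\mathbf 1_{G\ne0}]\le H^{-150}$.*

### C. Proof of Theorem 2

We summarize the walk from $(0,0)$ by a sequence of *moves*, called its *skeleton*. Suppose the current state is $(c,d)$, with $c$ a head. If diagonal $d$ matches forever after $c$, the state is *terminal*. The appended letters force $d=0$ in this case.

Otherwise, let $c^*\ge c$ be the last head such that diagonal $d$ matches on $(c,c^*]$. Define checkpoints $c=x_0<\dots<x_m=c^*$, where $x_{k+1}$ is the earlier of $c^*$ and the first head at or after $x_k+K$. All gaps are at most $2K$, and all but the last are at least $K$. Let $u$ be the last time in $[c,c^*]$ at which the lag equals $d$.

- **Type A.** If $u=c^*$, continue from $(c^*,d)$ with the stopping rule of Lemma 1. The stopping state is the next state.
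- **Type B.** If $x_k\le u<x_{k+1}$, the next state is that of the walk at time $x_{k+1}$. The move also records its *depth* $h=m-k$.

In a type B move, (F1) shows that a walk restarted at $(x_k,d)$ with the same deletions meets the actual walk by time $u$. It therefore reaches the same next state, with nonzero gain.

Each move thus implies that a walk restarted at $(c^*,d)$ or $(x_k,d)$ ends in a specified state. Let $q$ be the probability of that event. Within one skeleton these events depend on disjoint intervals of $s$. The probability of the skeleton is consequently at most $\prod q$.

Give a move of gain $G$ the weight $q\phi(G)$ if it has type A, and $q\phi(G)H^{100}/h^2$ if it has type B. By Lemmas 1 and 2, the total weight leaving any state is at most
$$
1-\theta/2+H^{-50}\sum_{h\ge1}h^{-2}\le1.
$$
Hence the products of weights, summed over all skeletons that reach a terminal state, total at most $1$.

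Define the *size* of a move to be $1+|G|$. Let $\sigma$ be the total size of a skeleton.

**Lemma 3.** *If a skeleton arises from a walk and reaches a terminal state, then*
$$
\prod_{\text{type B}}h^2/H^{100}\le e^{\eta\sigma}.
$$

*Proof.* Only depths above $H^{50}$ matter. Fix a power of two $Q>H^{50}/2$ and let $\zeta=\sqrt Q/4$. Note that $L\le K\zeta$.

Consider a type B move with depth in $[Q,2Q)$, in the notation above. Diagonal $d$ matches for at least $(Q-2)K$ letters after $x_{k+1}$, and the walk avoids lag $d$ throughout $[x_{k+1},c^*]$. Form a group starting with this move. Add subsequent moves while the group's total size is below $\zeta$.

We claim by induction that each added move exists and lasts at most $2K\zeta$. It starts by time $x_{k+1}+2K\zeta^2$, which is at least $K\zeta$ before $c^*$. Its starting lag $d'$ satisfies $0<|d'-d|<\zeta$. By (F2), diagonal $d'$ fails within $K\zeta$ letters. So the state is not terminal, and the move lasts at most $K\zeta+L\le2K\zeta$. Moreover, if it has type B, its depth is at most $\zeta+1<Q$.

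The groups for a fixed $Q$ are therefore disjoint, and each has size at least $\zeta$. At most $4\sigma/\sqrt Q$ moves have depth in $[Q,2Q)$. The logarithm of the product is at most
$$
\sum_Q\frac{8\sigma\log(2Q)}{\sqrt Q}=O(\sigma H^{-25}\log H)\le\eta\sigma.\qquad∎
$$

Now suppose the trace of the original $s$ is a subsequence of the original $y$. The lag is then always finite, and it is $0$ after every retained $\#_i$. A move from time $c$ ends by time $\max(c,n)+L$. Almost surely some $L$ consecutive appended letters are retained, so the skeleton reaches a terminal state. Its gains sum to zero. By Lemma 3, its probability is at most $e^{-\eta\sigma}$ times its product of weights.

In a move from $(c,d)$ to $(c',d+G)$, the strings $s(c,c']$ and $y(c+d,c'+d+G]$ have a common prefix of length at least $c'-c-\max(L,|G|)$. After the terminal state, all letters match. Joining these matches gives $\rho(s,y)\le L\sigma$. Summing over skeletons,
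$$
\Pr(\tilde s\preceq y)\le e^{-\eta\rho(s,y)/L}\le e^{-\rho(s,y)/K^2},
$$
which is (2).

At most $\binom nk^2 2^k\le(2n^2)^k$ strings $y$ have $\rho(s,y)=k$. For $T\ge4K^2\log n$, it follows that
$$
\mathcal D(s,T)\le\sum_{k\ge1}\big(2n^2e^{-T/K^2}\big)^k\le4/n^2.\qquad∎
$$

## VI. Proof of Lemmas 1 and 2

The idea is that $y$ must waste a letter for each additional lag that it accommodates in a long run. If it accommodates only a few lags, it cannot steadily lower the expected lag. The following lemma, proved in the appendix, makes the second statement precise.

**Lemma 4.** *Let $\lambda\ge1$, and let $Z_0=0,Z_1,\dots,Z_N$ take values in $\mathbb Z\cup\{\infty\}$. For each $t<N$, suppose that $Z_t$ has at most $w_t$ possible finite values and that $Z_{t+1}\ge Z_t-\Delta_t$, where $\Delta_t$ is Poisson with mean $\lambda$ and independent of $Z_t$. Put $V=\sum_{t<N}w_t$ and $M=\lceil2e^{80\lambda^2}\rceil$. Then*
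$$
\Pr(Z_N\ge-V/4)\ge e^{-20\lambda^2}, \tag{3}
$$
$$
\mathbb E\min(Z_N,0)\ge-V/4-M. \tag{4}
$$

Our choice of $\lambda$ ensures that $M\le H/4$ and $e^{20\lambda^2}\le H$. This is where $\lambda^2$ must be a small multiple of $\log K$.

Call a step $a^{r-1}b$ *long* if $r>\sqrt K$, and *short* otherwise. The letters $a$ of a long step are *interior*. All other letters of $s$ are *stray*, so each step has at most $\sqrt K$ stray letters.

### A. Analysis of the reduced walk

Consider the setting of Lemma 1, and shift the indices of $y$ so that $d=0$. Let $c=c_0<c_1<\cdots$ be the successive heads. The *reduced walk* ignores all stray deletions, and all but the first $H$ interior deletions in each long step. It *escapes* at the first head where its lag exceeds $W$.

Let $S_t$ be the set of lags it can have at $c_t$ without having escaped. A long step starting at $c_t$ has *toll* $|S_t|-1$. Let $R_t$ be the total toll of the steps in $(c,c_t]$. Define $\tau$ as the first head $c_t$, $t\ge1$, for which $|S_t|\le1$ or $R_t\ge H$. Let $R$ be the total toll at $\tau$. These objects are all deterministic.

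**The length of the interval.** Up to $\tau$, every long step other than the first step has positive toll. There are therefore at most $H+1$ long steps. It follows that
$$
S_t\subseteq[-2H^2,W],\qquad R\le H+W+2H^2\le3W/2. \tag{5}
$$

Consider consecutive short steps ending before $\tau$. At least two lags remain possible at their end. So two walks without deletions cross these steps without meeting, with lags in $[-2H^2,W]$. Together they change lag at most $4W$ times. By (F2), fewer than $2KW$ letters separate successive changes. These steps thus have total length at most $10KW^2$. Hence $\tau$ is finite, and
$$
\tau-c\le(H+2)(10KW^2+K)\le L.
$$

Stop the reduced walk when it escapes or reaches $\tau$. Let $\bar G$ be the minimum of its final lag and $W$. We will show that
$$
\mathbb E\bar G\ge1. \tag{6}
$$
If the first step is short, then $\tau=c_1$, and the mismatch gives $\bar G\ge1$. Assume from now on that the first step is long.

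**Every walk pays the toll.** For $e\in S_t$, let $\operatorname{rk}_t(e)$ be the number of smaller elements of $S_t$. Suppose a long step $a^{r-1}b$ takes lag $e\in S_t$ to $e'\in S_{t+1}$ using $\Delta$ deletions. The walk skips $e'-e+\Delta$ letters. These include every letter other than $a$ strictly between positions $c_t+e$ and $c_{t+1}+e'$ of $y$. We identify two sets of such positions.

First, take $f\in S_t$ with $f>e$, which requires $t\ge1$. The letter $s_{c_t}=a$ is retained, so $y_{c_t+e}=y_{c_t+f}=a$. A walk arriving at lag $f$ either skipped $y_{c_t+f-1}$ while searching for $a$, or matched it to a letter of the preceding run. In both cases $y_{c_t+f-1}\ne a$. In particular, this position is greater than $c_t+e$.

Second, for each $f'\in S_{t+1}$ with $f'<e'$, we have $y_{c_{t+1}+f'}=b\ne a$.

Since $c_t+W<c_{t+1}-2H^2$, the two sets are disjoint and lie in the required interval. Therefore
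$$
e'-e+\Delta\ge\big(|S_t|-1-\operatorname{rk}_t(e)\big)+\operatorname{rk}_{t+1}(e'). \tag{7}
$$

At head $c_t$, assign the walk the value $Z=e-\operatorname{rk}_t(e)-R_t$, or $Z=\infty$ if it has escaped. By (7), a long step lowers $Z$ by at most $\Delta$. We can couple $\Delta$ below a Poisson variable of mean $\lambda$ that is independent of the past. A short step applies one order-preserving map to all lags. It cannot lower a lag or raise a rank, so it does not lower $Z$.

Lemma 4 thus applies to $Z$ observed at the start of each long step and at $\tau$. The parameter $V$ is $R$ plus the number of long steps, so $V\le2R+1$.

**The case $R\ge H$.** Whether or not the walk escapes, $\bar G\ge\min(Z_N,0)+\min(R,W)$. By (4) and (5),
$$
\mathbb E\bar G\ge\min(R,W)-R/2-1/4-M\ge H/2-1/4-H/4\ge1.
$$

**The case $R<H$.** We first show that $\Pr(\bar G\ge1)\ge1/H$. If $R\ge1$, this follows from (3), because $R-V/4>0$. If $R=0$, only the first step is long. With probability at least $e^{-\lambda}\ge1/H$ it has no deletions. The mismatch then makes the lag positive, and it stays positive.

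In this case at most one lag is possible at $\tau$ without escape. If there is none, or if it is positive, then $\bar G\ge1$ always. Otherwise $\bar G\ge1$ implies escape, and
$$
\mathbb E\bar G\ge W/H-2H^2\ge1.
$$
This proves (6).

### B. Analysis of stray deletions

Suppose a gain $G$ is accumulated within $L$ given letters, of which $J$ are deleted. Then $\phi(G)\le e^{2\eta+2\theta J}$, so
$$
\mathbb E\phi(G)^2\le\exp\big(4\eta+\lambda H^{10}(e^{4\theta}-1)\big)\le4.
$$
By Cauchy–Schwarz, every event $E$ with $\Pr(E)\le K^{-2/5}$ satisfies
$$
\mathbb E[\phi(G)\mathbf 1_E]\le2K^{-1/5}\le H^{-150}. \tag{8}
$$

*Proof of Lemma 1.* Call a step of the stopped reduced walk *clean* if it is short and leaves the lag unchanged. The current diagonal matches on every clean step. By (5) and the bound on the number of long steps, at most $2W$ steps are not clean. Let $E$ be the event that one of the following occurs in $(c,\tau]$:

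- A long step has more than $H$ interior deletions.
- A stray deletion falls in the reduced walk's last step, in a step that is not clean, or in the step just before one that is not clean.
- Two stray deletions fall in the same step or in consecutive steps.

Stray deletions are independent of the reduced walk. Hence
$$
\Pr(E)\le(H+1)e^\lambda2^{-H}+(4W+1)\sqrt K\,p+2L\sqrt K\,p^2\le K^{-2/5}.
$$

Outside $E$, each stray deletion lies in the first of two clean steps that contain no other deletion. By (F3), the actual walk rejoins the reduced walk at the end of the second step. By (F1), its lag never exceeds the reduced lag. The two walks therefore stop in the same state, and $\phi(G)\le\phi(\bar G)$.

Since $|\bar G|\le W$, equations (6) and (8) give
$$
\mathbb E\phi(G)\le e^{2\eta(1+W)}(1-\theta+\theta^2W^2)+H^{-150}\le1-\theta/2.\qquad∎
$$

*Proof of Lemma 2.* Let $E$ be the event that one of the following occurs in $(c,c']$:

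- There are more than $H$ deletions.
- A stray deletion falls in the last step or in the last long step.
- Two stray deletions fall in the same step or in consecutive steps.

Then
$$
\Pr(E)\le e^{2\lambda}2^{-H}+2\sqrt K\,p+4K^{3/2}p^2\le K^{-2/5}.
$$

Outside $E$, the lag stays in $[d-H,d]$. Consider the last long step $a^{r-1}b$, if there is one. Just before reading $b$, the walk is at most $H<r-1$ letters short of the end of the corresponding $a^{r-1}$ in $y$. The letter $b$ is retained, so reading it restores the lag to $d$.

All remaining steps are short, and (F3) shows that the walk finishes at lag $d$. Thus $G=0$ outside $E$, and (8) applies. ∎

## Appendix

We prove Lemma 4. Let $\Delta$ be Poisson with mean $\lambda\ge1$. Then
$$
\sum_{z\ge0}-\log\Pr(\Delta\le z)\le5\lambda^2,\qquad
\sum_{z\ge0}\mathbb E(\Delta-z)_+=\frac{\lambda^2+2\lambda}{2}\le2\lambda^2. \tag{9}
$$
In the first sum, each term with $z\le2\lambda$ is at most $\lambda$. Each remaining term is at most $2\Pr(\Delta>z)$, and these total at most $2\lambda$.

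For an integer $x$, let $g_t(x)$ be the distance from $x$ to the least possible finite value of $Z_t$ that is at least $x$. Put $g_t(x)=\infty$ if there is none. Then $Z_t\ge x$ implies $Z_t\ge x+g_t(x)$. Each finite value of $g_t$ is attained at no more than $w_t$ integers.

### A. Proof of (3)

Put $F_t(x)=\Pr(Z_t\ge x)$. By independence,
$$
F_{t+1}(x)\ge F_t(x)\Pr(\Delta\le g_t(x)).
$$
Since $F_0(x)=1$ for $x\le0$, equation (9) gives $\sum_{x\le0}-\log F_N(x)\le5\lambda^2V$.

Let $k=\lfloor V/4\rfloor$. Each of the $k+1$ terms with $-k\le x\le0$ is at least $-\log F_N(-k)$. Hence $-\log F_N(-k)\le20\lambda^2$. ∎

### B. Proof of (4)

Let $\kappa=1/(40\lambda^2)$. For a probability mass function $f$ on the nonpositive integers, define
$$
\Psi(f)=\sum_x xf(x)+\kappa\sum_x\log\big(1+Mf(x)\big).
$$
The second term lies in $[0,\kappa M]$. Let $\Psi_t$ be the maximum of $\Psi(f)$ over all $f$ stochastically dominated by $\min(Z_t,0)$.

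This maximum exists. The law of $\min(Z_t,0)$ has finite mean, so a maximizing sequence has bounded first moments and is relatively compact in $\ell^1$. Domination is preserved in the limit, and $\Psi$ is upper semicontinuous.

We claim that a maximizer satisfies $f(x)\le\kappa$ for every $x$. Suppose $f(x)>0$ and put $\alpha=\kappa/f(x)$. Moving a small amount of mass from $x$ to $x-j$, where $j\ge1$, preserves domination. Optimality therefore gives
$$
\frac{\kappa}{f(x-j)+1/M}\le j+\frac{\kappa}{f(x)+1/M}\le j+\alpha.
$$
Taking reciprocals and summing over $1\le j\le M$,
$$
2\ge\sum_{j=1}^M\Big(f(x-j)+\frac1M\Big)\ge\kappa\log\frac{M}{1+\alpha}.
$$
Thus $1+\alpha\ge Me^{-2/\kappa}\ge2$, which proves the claim.

Let $X$ have the maximizing law $f$ at time $t$. Couple it so that $X\le Z_t$ and $(X,Z_t)$ is independent of $\Delta_t$. Then
$$
X'=X-\big(\Delta_t-g_t(X)\big)_+\le\min(Z_{t+1},0),
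$$
so the law $f'$ of $X'$ is admissible at time $t+1$. By the claim and (9),
$$
\mathbb EX-\mathbb EX'\le2\kappa\lambda^2w_t.
$$
Also $f'(x)\ge f(x)\Pr(\Delta\le g_t(x))$, which implies
$$
\log\big(1+Mf'(x)\big)\ge\log\big(1+Mf(x)\big)+\log\Pr(\Delta\le g_t(x)).
$$
Summing over $x$ and using (9) again,
$$
\Psi_{t+1}\ge\Psi_t-7\kappa\lambda^2w_t\ge\Psi_t-w_t/4.
$$
Finally, $\Psi_0\ge0$ and $\Psi_N\le\mathbb E\min(Z_N,0)+M$. These three inequalities give (4). ∎
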